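# A Converse to ResolvNet: What Multi-Scale Consistent Graph Networks Can Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph network is multi-scale consistent if it treats descriptions of one object at different resolutions alike. ResolvNet (Koke et al., 2023) has this property, which raises the question of what else a consistent network can compute. We prove a converse: a node- or graph-level model is a limit of ResolvNets, uniformly over weighted graphs of all sizes and all weight scales, if and only if it is consistent and local. Locality asks only that, on sparse graphs with bounded Laplacian, the output be determined to any accuracy by neighbourhoods of size-independent radius. It admits networks from every level of the Weisfeiler–Leman hierarchy, so consistency collapses this hierarchy. We also establish two sharp thresholds. A consistent model that uses the edges at all needs a receptive field of order $\sqrt{\Lambda}$, where $\Lambda$ bounds the norm of the Laplacian. To separate more graphs than ResolvNet, it needs a receptive field of order $\log N$ on $N$ nodes. At that order, consistent models separate all non-isomorphic graphs.

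## 1 Introduction

Two demands have shaped the theory of graph neural networks. The first is expressivity. Message passing is bounded by the one-dimensional Weisfeiler–Leman test (1-WL), and many architectures have been designed to exceed it (Xu et al., 2019; Morris et al., 2019). The second is transferability: graphs that describe the same object should receive similar outputs (Levie et al., 2019; Ruiz et al., 2020).

Building on Koke (2023), Koke et al. (2023) formulated a strong version of the second demand, **multi-scale consistency**. They compare graphs through the resolvents of their Laplacians. In this distance, a graph with strongly connected clusters is close to the graph in which those clusters are collapsed. They showed that popular propagation schemes fail under such a collapse and that ResolvNet, whose filters are polynomials in the resolvent, does not. Koke et al. (2026) extended both findings to further architectures.

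These results examine one architecture at a time. They do not say whether resolvent filters are one solution among many, or whether consistency is compatible with higher-order expressivity. We answer both questions without fixing an architecture.

**Contributions:** We prove that the consistent local models are exactly the uniform limits of ResolvNets (Theorem 3.1). We then determine how far a consistent model has to look. The receptive field must grow like the square root of the largest weight scale unless the model ignores the edges (Theorem 4.1). It must grow logarithmically in the number of nodes if the model is to exceed 1-WL, and logarithmic growth suffices to separate all graphs (Theorem 4.2).

## 2 Multi-Scale Consistency and Locality

### 2.1 Multi-Scale Consistency

A **graph** $G=(V,\mu,W,X)$ has a finite node set $V$, positive node weights $\mu_i$ summing to one, symmetric edge weights $W_{ij}\ge0$, and features $X:V\to[0,1]^F$. The dimension $F$ is fixed. Signals carry the norm $\|f\|^2=\sum_i\mu_i|f_i|^2$. The Laplacian, energy and resolvent are

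$$(\Delta f)_i=\frac1{\mu_i}\sum_jW_{ij}(f_i-f_j),\qquad \mathcal E(f)=\langle f,\Delta f\rangle,\qquad R=(I+\Delta)^{-1}.$$

A **model** $\Phi$ assigns to each graph a function $\Phi(G):V\to\mathbb R$, with values in a bounded interval independent of $G$. It is **graph-level** if every $\Phi(G)$ is constant.

A **coarse-graining** $\pi:G\to\underline G$ is a map of node sets with $\mu(\pi^{-1}(v))=\underline\mu_v$ for all $v$. It defines the isometry $J^\uparrow f=f\circ\pi$, whose adjoint $J^\downarrow$ averages over the fibres of $\pi$. We call $\underline G$ a **collapse** if its edge weights are the sums of the weights between fibres, that is, if $\underline\Delta=J^\downarrow\Delta J^\uparrow$. For any coarse-graining, set

$$d_0(\pi)=\|R-J^\uparrow\underline RJ^\downarrow\|+\|X-J^\uparrow\underline X\|,\qquad d_{\rm I}(\pi)=\|R-J^\uparrow\underline RJ^\downarrow\|+\|J^\downarrow X-\underline X\|.$$

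**Definition 2.1.** A model is *Type-0 consistent* if for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that every coarse-graining satisfies

$$d_0(\pi)<\delta(\varepsilon)\quad\Longrightarrow\quad\|\Phi(G)-J^\uparrow\Phi(\underline G)\|\le\varepsilon .$$

It is *Type-I consistent* if the same holds with $d_{\rm I}$.

Since $d_{\rm I}\le d_0$, Type I is the stronger property. "Consistent" alone means Type 0.

The two types correspond to the two inequalities in Theorem 4.1 of Koke et al. (2023), with stability in the features included. We relax their Lipschitz bound to uniform continuity. We also impose it whenever the resolvents are close, whereas they state it for collapses. Their proof covers all such pairs.

### 2.2 Locality

We want a notion of receptive field that is broad enough to include the following architectures.

**Example I. Message passing with global operations:** Take $L$ layers of arbitrary message passing, combined with virtual nodes, global pooling or global attention between node states.

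**Example II. Higher-order networks:** Take $L$ layers of a network that operates on $k$-tuples of nodes and is bounded by the corresponding WL test.

Such networks aggregate over the whole graph, but what they aggregate is determined by small neighbourhoods.

**Exact definition:** The $r$-ball at a node is the rooted subgraph induced on all nodes within $r$ hops, with its weights and features. A bijection $\beta$ between the nodes of two graphs is **$r$-local** if the $r$-balls at $i$ and $\beta(i)$ are isomorphic for every $i$. For $\Lambda\ge1$, let $\mathcal H(\Lambda,N)$ consist of the graphs with $N$ nodes of equal weight, at most 30 neighbours per node, and $\|\Delta\|\le\Lambda$.

**Definition 2.2.** The *radius* $\rho_\Phi(\varepsilon,\Lambda,N)$ is the least $r$ such that

$$\|\Phi(H)-\Phi(H')\circ\beta\|\le\varepsilon$$

for all $H,H'\in\mathcal H(\Lambda,N)$ and all $r$-local bijections $\beta:H\to H'$. The model is *local* if $\rho_\Phi(\varepsilon,\Lambda):=\sup_N\rho_\Phi(\varepsilon,\Lambda,N)$ is finite for all $\varepsilon$ and $\Lambda$.

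This is an approximate form of Hanf-locality from finite model theory. Induction over the layers gives radius at most $L+1$ in Example I. Hanf-locality of counting logic gives radius $3^{O(kL)}$ in Example II (Hella et al., 1999; Libkin, 2004).

The radius of a local model may grow arbitrarily fast with $\Lambda$ and $1/\varepsilon$. Locality places no restriction on dense graphs. The number 30 may be replaced by any larger constant.

## 3 ResolvNet Is Universal

### 3.1 The Architecture

Starting from $X^0=X$, a ResolvNet applies $L\ge1$ layers

$$X^{\ell+1}=\mathrm{ReLU}\Big(\sum_{k=a}^{m}R^kX^\ell\,\Theta_k^{\ell}+\mathbf 1\,(b^{\ell})^{\top}\Big),$$

with $a=0$ for Type 0 and $a=1$ for Type I. We read out with a ReLU perceptron that sees the state of the node and the pooled state:

$$\mathcal N(G)_i=\mathrm{MLP}\Big(X^L_i,\ \sum_j\mu_jX^L_j\Big).$$

A graph-level ResolvNet ignores the first argument. This is the graph-level architecture of Koke et al. (2023).

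### 3.2 The Converse Theorem

**Theorem 3.1.** Fix a type, 0 or I. For any model $\Phi$, the following are equivalent.

(a) $\Phi$ is consistent of that type and local.

(b) For every $\varepsilon>0$ there is a ResolvNet $\mathcal N$ of that type with $\|\Phi(G)-\mathcal N(G)\|\le\varepsilon$ for all graphs $G$.

(c) $\Phi$ is consistent of that type, and $\rho_\Phi(\varepsilon,\Lambda)\le C_\varepsilon\sqrt\Lambda$ for all $\varepsilon>0$ and $\Lambda\geq 1$.

If $\Phi$ is graph-level, $\mathcal N$ may be chosen graph-level.

The network in (b) serves all graphs at once, sparse or dense, with no bound on their size or edge weights. Condition (a) assumes neither an architecture nor invariance under 1-WL.

**Idea of the proof:** Every graph is close in resolvent distance to a 30-regular graph of large girth, whose Laplacian is bounded in terms of the accuracy alone. The neighbourhood frequencies of this refinement can be approximated by a ResolvNet running on the original graph.

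Locality, however, applies only when two graphs have *exactly* the same neighbourhood counts. We therefore pad two refinements with similar counts until the counts agree. Even a tiny padding component would change the resolvent substantially in operator norm. We avoid this by wiring the padding into the strongly connected clusters, using edge switches that preserve every neighbourhood. Appendices A and B contain the full proof.

**Relation to earlier results:** Universality across graph sizes is known for message passing on graphons and graphops (Böker et al., 2023; Amran et al., 2026). There the target is assumed continuous in a topology that already identifies 1-WL-equivalent graphs. The resolvent distance does not identify them. For example, $1/(1+\lambda_1)$, with $\lambda_1$ the second-smallest eigenvalue of $\Delta$, is consistent by Weyl's inequality, and it separates a hexagon from two triangles. In Theorem 3.1, invariance under 1-WL is a conclusion.

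On dense graphs, Herbst & Jegelka (2025) show that typical higher-order networks are discontinuous in cut distance, and Yao et al. (2026) construct continuous universal models. Mis et al. (2026) prove a representation theorem of similar spirit for discretization-stable learning on measures. The logical ancestor of Theorem 3.1 is the van Benthem–Rosen theorem, which identifies modal logic with the bisimulation-invariant part of first-order logic (Rosen, 1997; see Barceló et al., 2020, for graph networks). Combining locality with covers of large girth is an idea from that literature (Otto, 2004).

## 4 Receptive Fields of Consistent Models

**Dependence on the scale:** Let $G^\circ$ be $G$ with all edges removed.

**Theorem 4.1.** Let $\Phi$ be consistent, and suppose $\Phi(G)\neq\Phi(G^\circ)$ for some graph $G$. Then there are $\varepsilon,c>0$ such that $\rho_\Phi(\varepsilon,\Lambda)\ge c\sqrt\Lambda$ for all large $\Lambda$.

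The proof is in Appendix C. The order $\sqrt\Lambda$ is optimal by Theorem 3.1(c). In particular, a fixed-depth network from Example I or II is consistent only if its output is independent of the edges. This holds for every choice of messages, normalization and attention.

**Dependence on the size:** Write $G\sim G'$ if the two graphs have a common equitable quotient. This means a graph $C$ and coarse-grainings of both graphs onto $C$, each satisfying $\Delta J^\uparrow=J^\uparrow\Delta_C$ and $X=J^\uparrow X_C$. Graphs that 1-WL does not distinguish are related in this way through their stable colouring. So are any two graphs with the same constant feature, with $C$ a single node. By Lemma D.1, $G\sim G'$ exactly when no graph-level ResolvNet separates them.

**Theorem 4.2.**

(i) Suppose a consistent graph-level model $\Psi$ separates two graphs $G\sim G'$. Then there are $\varepsilon,\Lambda$ such that $\rho_\Psi(\varepsilon,\Lambda,N)\ge\frac17\ln N$ for infinitely many $N$.

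(ii) Any two non-isomorphic graphs are separated by a Type-I consistent graph-level model $\Psi$ with $\rho_\Psi(\varepsilon,\Lambda,N)\le C_{\varepsilon,\Lambda}\ln N$ for all $N\ge2$. This model is evaluated with one eigendecomposition and polynomially many further operations.

The proof is in Appendix D. By (i), a consistent graph-level model of sublogarithmic radius is constant on featureless graphs, so it cannot even detect a triangle. Together, the theorems give the following classification.

| Radius | Consistent models |
|---|---|
| $o(\sqrt\Lambda)$, independent of $N$ | ignore the edges |
| independent of $N$ | are exactly the uniform limits of ResolvNets |
| $o(\log N)$ | separate no more graphs than ResolvNets |
| $O(\log N)$ | separate all non-isomorphic graphs |

## 5 Conclusion

Among local models, multi-scale consistency determines ResolvNet up to uniform approximation. Subgraph counts and higher-order layers cannot enlarge this class. Greater separating power requires information from distance of order $\log N$, and the low end of the spectrum provides it.

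The results concern undirected graphs and consistency across all graph sizes. They make no claim about models that are consistent only on graphs of bounded size. The networks produced by the proof of Theorem 3.1 can be very large, and efficient approximation rates remain open.

## A Refining and Collapsing Graphs

We identify a matching with the corresponding involution and its permutation matrix. We use three published results.

**(F1)** (Friedman, 2008.) Let $s_1,s_2,s_3$ be independent uniform perfect matchings on an even number of points. With probability tending to one as that number grows, the second-smallest eigenvalue of $\sum_j(I-s_j)$ is at least $1/10$. Equivalently, for every $f$ with mean $\bar f$, the sum $\sum_b(f_b-\bar f)^2$ is at most ten times the sum of squared differences over matched pairs.

**(F2)** (Lubotzky et al., 1988, with $p=29$.) There are arbitrarily large bipartite 30-regular graphs $Y$ with girth at least $\log_{29}|Y|$ and second-largest adjacency eigenvalue at most $2\sqrt{29}$.

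**(F3)** (Hella et al., 1999; Libkin, 2004, Chapter 4.) Let $t,m\ge1$, and suppose two graphs admit a $3^mt$-local bijection. Then some bijection between their $m$-tuples of nodes preserves the isomorphism type of the $t$-neighbourhood. This neighbourhood is the subgraph induced on the union of the $t$-balls, with the tuple marked.

Let $P$ be a stochastic matrix with $\mu_uP_{uv}=\mu_vP_{vu}$. For a large integer $n$, put

$$n_{uv}=2\lfloor n\mu_uP_{uv}/2\rfloor,\qquad n_u=\sum_vn_{uv}.\tag{1}$$

The $n_{uv}$ are even and symmetric. Hence, on disjoint sets of sizes $n_u$, there is a perfect matching that sends exactly $n_{uv}$ points of the $u$-th set to the $v$-th. We call it a *$P$-matching*.

### A.1 Collapses and Couplings

The first lemma is a size-independent form of Theorem 3.3 of Koke et al. (2023), proved by a Galerkin argument.

**Lemma A.1.** Let $\underline G$ be a collapse of $G$. Write $W=W_{\rm reg}+W_{\rm high}$ with nonnegative summands, where all edges of $W_{\rm high}$ lie within fibres. Suppose that for each signal $h$ there is $f$ with

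$$\|h-J^\uparrow f\|^2+\mathcal E_{\rm reg}(h-J^\uparrow f)\le\theta\,\mathcal E_{\rm high}(h).$$

Then $\|R-J^\uparrow\underline RJ^\downarrow\|\le\theta$. If $\Delta_{\rm high}$ has spectral gap at least $\lambda$ on every fibre, one may take $\theta=(1+\|\Delta_{\rm reg}\|)/\lambda$.

*Proof.* Let $a(f,h)=\langle f,(I+\Delta)h\rangle$. Given $g$, put $u=Rg$ and $\tilde u=J^\uparrow\underline RJ^\downarrow g$. Since $\underline\Delta=J^\downarrow\Delta J^\uparrow$, the signal $\tilde u$ is the $a$-orthogonal projection of $u$ onto the range of $J^\uparrow$. It minimizes $\|g-v\|^2+\mathcal E(v)$ over that range, so $\|g-\tilde u\|^2+\mathcal E(\tilde u)\le\|g\|^2$.

Put $h=u-\tilde u$ and $h'=h-J^\uparrow f$, with $f$ as in the hypothesis. Orthogonality, $\Delta_{\rm high}\tilde u=0$ and Cauchy–Schwarz give

$$a(h,h)=a(h,h')=\langle g-\tilde u,h'\rangle-\langle\tilde u,\Delta_{\rm reg}h'\rangle\le\|g\|\sqrt{\theta\,a(h,h)}.$$

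Thus $\langle g,h\rangle=a(u,h)=a(h,h)$ lies in $[0,\theta\|g\|^2]$. This bounds the self-adjoint operator $R-J^\uparrow\underline RJ^\downarrow$. For the last claim, take $f=J^\downarrow h$. ∎

**Lemma A.2.** Let $\Phi$ be consistent. Let $\omega$ be a coupling of the node weights of $G$ and $G'$, and let $J_1,J_2$ be the pullbacks into $L^2(\omega)$. If

$$\|J_1RJ_1^*-J_2R'J_2^*\|+\|J_1X-J_2X'\|<\delta(\varepsilon),$$

then $\|J_1\Phi(G)-J_2\Phi(G')\|\le\varepsilon$. For Type I, the second summand may be replaced by $\|J_2^*J_1X-X'\|$. Moreover, $\Phi$ is continuous in $(\mu,W,X)$ on each fixed node set.

*Proof.* Define $H_t$ on the support of $\omega$, with node weights $\omega$ and features $J_1X$. Choose one node in each fibre of the first projection, and join these nodes with the weights of $G$. Join all pairs within a fibre with weight $t$.

By Lemma A.1, the resolvent of $H_t$ tends to $J_1RJ_1^*$ as $t\to\infty$. Hence $\Phi(H_t)\to J_1\Phi(G)$. For large $t$, the second projection is a coarse-graining onto $G'$ with distance below $\delta(\varepsilon)$. This proves the estimate for both types.

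Now let $G'\to G$ on a fixed node set, and use a coupling with diagonal entries $\min(\mu_u,\mu'_u)$. The operators $J_1RJ_1^*$ and $J_2R'J_2^*$ have integral kernels $R_{uv}/\mu_v$ and $R'_{u'v'}/\mu'_{v'}$. These are bounded and differ by $o(1)$ outside a set of measure $o(1)$. The difference of the operators therefore tends to zero in Hilbert–Schmidt norm. Likewise $\|J_1X-J_2X'\|\to0$, so $\Phi(G')\to\Phi(G)$. ∎

### A.2 Labelled Actions

A **labelled action** is a finite set $B$ with labels $\xi:B\to[0,1]^F$ and five involutions $s_0,\dots,s_4$, which may have fixed points. Given $K,\tau>0$, we regard it as the graph with equal node weights, features $\xi$ and Laplacian

$$K\sum_{j=0}^3(I-s_j)+\frac1\tau(I-s_4).\tag{2}$$

A word in the $s_j$ is *reduced* if no letter occurs twice in a row. Let $\mathbb T_r$ be the tree of reduced words of length at most $r$. The children of $w$ are the longer reduced words $s_jw$. The **view** $\mathrm v_r(b)$ is the map $w\mapsto\xi(wb)$ on $\mathbb T_r$.

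**Lemma A.3.** Let $\Phi$ be consistent. For all $K,\tau,\varepsilon$ there is $\Lambda$ with the following property. Let $\beta:B\to B'$ be a bijection of labelled actions that preserves $\mathrm v_r$, and let $Y$ be a graph from (F2) of girth greater than $2r+1$. If $r\ge\rho_\Phi(\varepsilon,\Lambda,|B||Y|)$, then

$$\|\Phi(B)-\Phi(B')\circ\beta\|\le3\varepsilon .$$

*Proof.* By König's theorem, $Y$ splits into perfect matchings $t_0,\dots,t_{29}$. Define a graph $B_Y$ on $B\times Y$ with equal node weights and features $\xi(b)$. Its Laplacian is built as in (2) from thirty involutions:

- for $j\le4$, the involution $(b,y)\mapsto(s_jb,t_jy)$, with the coefficient that $I-s_j$ has in (2);
- for $j\ge5$, the involution $(b,y)\mapsto(b,t_jy)$, with coefficient $K'\geq1$.

Projection onto $B$ is a collapse. The second family has spectral gap at least $(30-2\sqrt{29}-10)K'>9K'$ on each fibre. Choose $K'$ with $9K'\delta(\varepsilon)>1+8K+2/\tau$. Lemma A.1 then gives $\|\Phi(B_Y)-J^\uparrow\Phi(B)\|\le\varepsilon$, and likewise for $B'$. Both refinements lie in $\mathcal H(\Lambda,|B||Y|)$ for $\Lambda=8K+2/\tau+50K'$.

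The graph $B_Y$ covers $Y$, so its $r$-balls are trees indexed by the reduced words in thirty letters. In the ball at $(b,y)$, the word $w$ has feature $\xi(\bar wb)$, where $\bar w$ omits the letters of index at least 5. The ball is thus determined by $\mathrm v_r(b)$. Hence $\beta\times\mathrm{id}$ is $r$-local, and the triangle inequality finishes the proof. ∎

Now let the labels lie in a finite set $A$, let $r\ge1$, and put $\Sigma=A^{\mathbb T_r}$. The *count* of $B$ is the vector in $\mathbb Z^\Sigma$ recording how often each view occurs.

The *$j$-type* of $\sigma\in\Sigma$ is the pair of maps $w\mapsto\sigma(w)$ and $w\mapsto\sigma(ws_j)$ on $\mathbb T_{r-1}$, with repeated letters cancelled. A vector in $\mathbb Z^\Sigma$ is *balanced* if, for every $j$, its total on each $j$-type equals its total on the reversed pair. The realization of balanced vectors in part (b) below follows Bowen (2003), Elek (2010) and Bordenave & Caputo (2015).

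**Lemma A.4.**

(a) Every count is balanced, and so is the all-ones vector.

(b) Every nonnegative balanced vector is the count of a disjoint union of labelled actions whose sizes are bounded in terms of $A$ and $r$.

(c) Let $\tilde s_0$ be an involution with $\mathrm v_{r-1}(\tilde s_0b)=\mathrm v_{r-1}(s_0b)$ for all $b$. Replacing $s_0$ by $\tilde s_0$ leaves $\mathrm v_r$ unchanged.

*Proof.* (a) The $j$-type of $\mathrm v_r(b)$ is $(\mathrm v_{r-1}(b),\mathrm v_{r-1}(s_jb))$, and $b\mapsto s_jb$ reverses it. The all-ones vector is proportional to the law on $\mathbb T_r$ of an independent uniform labelling of all reduced words. That labelling is invariant in law under $w\mapsto ws_j$, which reverses the $j$-type.

(b) By Gordan's lemma, the nonnegative integer solutions of the balance equations form a finitely generated monoid. It suffices to realize each generator $z$. Take $z_\sigma$ points $b$ with assigned view $\sigma_b=\sigma$ and label $\sigma(\emptyset)$. Let $s_j$ pair points of mutually reversed $j$-types, fixing those whose type is its own reverse. Induction on word length gives $\xi(ws_jb)=\sigma_{s_jb}(w)=\sigma_b(ws_j)$. Thus $\mathrm v_r(b)=\sigma_b$.

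(c) Mark the modified action by a tilde. For $|w|<r$, induction on word length gives $\xi(\tilde w\tilde s_jb)=\xi(w\tilde s_jb)=\xi(ws_jb)$. ∎

## B Proof of Theorem 3.1

The implication (c)⇒(a) is immediate.

For $s>0$ write $P_s=(I+s\Delta)^{-1}$. This matrix is stochastic, self-adjoint and positive definite. It is the function $x/(x+s(1-x))$ applied to $R$. By Weierstrass' theorem, polynomials in $R$ without constant term approximate $P_s$ in operator norm, uniformly over all graphs.

### B.1 Limits of ResolvNets Are Consistent and Local

The properties in (c) pass to uniform limits, so it suffices to treat one ResolvNet. Its hidden features are bounded independently of $G$, because $R$ is stochastic.

For consistency we follow Koke et al. (2023). Put $T=J^\uparrow\underline RJ^\downarrow$. Then $T^k=J^\uparrow\underline R^kJ^\downarrow$ and $\|R^k-T^k\|\le k\|R-T\|$ for $k\ge1$. Hence

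$$\|R^kf-J^\uparrow\underline R^k\underline f\|\le k\|R-T\|\,\|f\|+\|J^\downarrow f-\underline f\|.\tag{3}$$

The last term is at most $\|f-J^\uparrow\underline f\|$. The map $J^\uparrow$ commutes with pointwise functions and preserves constants and means. Induction over the layers bounds the output error by $Cd_0(\pi)$. For Type I the first layer has no term $k=0$, and the bound is $Cd_{\rm I}(\pi)$.

For locality we use Chebyshev approximation, as in Demko et al. (1984). With $C_t$ the Chebyshev polynomial of degree $t$, the polynomial

$$p(\lambda)=\frac1{1+\lambda}\Big(1-\frac{C_t(1-2\lambda/\Lambda)}{C_t(1+2/\Lambda)}\Big)$$

differs from $1/(1+\lambda)$ by at most $2e^{-t/\sqrt\Lambda}$ on $[0,\Lambda]$. For some $t=O_\varepsilon(\sqrt\Lambda)$, replacing $R$ by $p(\Delta)$ therefore changes the output by at most $\varepsilon/2$. The output of the modified network is preserved by every $Lmt$-local bijection. This proves (b)⇒(c).

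### B.2 Finitely Many Statistics Suffice

Assume (a). Rescale so that $|\Phi|\le1$, fix $\varepsilon\in(0,1)$, and put $\delta=\delta(\varepsilon)$. We make the following choices in order. None depends on a graph.

1. Put $\tau=\delta/4$, and choose $K$ with $30(1+2/\tau)/K\le\delta/4$.
2. Choose a finite set $A\subset[0,1]^F$ and continuous, strictly positive functions $\nu_a$ on $[0,1]^F$, for $a\in A$, with $\sum_a\nu_a=1$ and $\sum_a\nu_a(x)|a-x|^2\le\delta^2/32$. A fine partition of unity, mixed with a small multiple of the uniform distribution, has these properties.
3. Take $\Lambda$ from Lemma A.3. Put $r=\max(1,\rho_\Phi(\varepsilon,\Lambda))$ and $\Sigma=A^{\mathbb T_r}$.
4. Put $\kappa=(\min_{a,x}\nu_a(x))^{|\mathbb T_r|}$, $\ \gamma=\min\{\varepsilon\kappa/5,\ \delta^2/(32F),\ \delta/4\}$, and $\eta=\gamma/|\Sigma|$.

For a graph $G$ let $P=P_\tau$. Run a Markov chain indexed by $\mathbb T_r$, starting in state $u\in V$ at the root. The state is kept across the letters $s_0,\dots,s_3$ and moves according to $P$ across $s_4$. A word in state $v$ independently receives the label $a$ with probability $\nu_a(X_v)$.

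Let $q_u(\sigma)\ge\kappa$ be the probability of the labelling $\sigma$, and define

$$q_G(\sigma)=\sum_u\mu_uq_u(\sigma),\qquad g_G(\sigma)=\frac{\sum_u\mu_uq_u(\sigma)\,\Phi(G)_u}{q_G(\sigma)}.$$

We write $q_\bullet(\sigma)$ for the signal $u\mapsto q_u(\sigma)$ on $G$.

**Proposition B.1.** If $|q_G-q_{G'}|_\infty<\eta$, then

$$\Big\|\Phi(G)-\sum_\sigma g_{G'}(\sigma)\,q_\bullet(\sigma)\Big\|\le8\varepsilon .$$

*Proof.* All asymptotics refer to $n\to\infty$ with $G,G'$ fixed.

**Step 1: Sampling a refinement.** Take disjoint sets $B_u$ with the sizes $n_u$ from (1). Make the following choices independently:

- $s_0,\dots,s_3$ are uniform perfect matchings within each $B_u$;
- $s_4$ is a uniform $P$-matching;
- each point of $B_u$ receives a label with law $(\nu_a(X_u))_a$.

Reveal the views of two distinct points of $B_u$, one edge at a time. Only boundedly many points are visited, so with probability $1-o(1)$ none is visited twice. Each new $s_4$-step from $B_v$ lands in $B_{v'}$ with conditional probability $P_{vv'}+o(1)$. The two views are thus asymptotically independent with law $q_u$.

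By Chebyshev's inequality and (F1), we can fix outcomes with two properties. First, $n\mu_uq_u(\sigma)+o(n)$ points of $B_u$ have view $\sigma$, for all $u$ and $\sigma$. Second, $s_1,s_2,s_3$ satisfy the inequality of (F1) on every $B_u$.

Do the same for $G'$. The resulting counts are $p=nq_G+o(n)$ and $p'=nq_{G'}+o(n)$.

**Step 2: Making the counts equal.** Put

$$z=\lceil\eta n\rceil\mathbf 1,\qquad z'=z+p-p'.$$

For large $n$ both vectors are nonnegative and balanced. Each has total $\gamma n+O(1)$, and $p+z=p'+z'$.

Realize $z$ by components of bounded size, using Lemma A.4(b). Distribute whole components among sets $Z_u$ so that $|Z_u|=\gamma\mu_un+O(1)$. Let $B$ be the disjoint union of all $B_u$ and $Z_u$, and let $\pi$ map $B_u\cup Z_u$ to $u$.

We now attach the padding. For each $s_0$-orbit $\{x,s_0x\}$ in $Z_u$, choose a previously unused orbit $\{b,s_0b\}$ in $B_u$ with $\mathrm v_r(b)=\mathrm v_r(x)$. This is possible because at most $2|Z_u|$ points are ever used, while every view occurs at least $\kappa\mu_un-o(n)$ times in $B_u$, and $\gamma\le\kappa/5$. Modify $s_0$ as follows:

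- if $s_0x\ne x$, pair $x$ with $s_0b$, and pair $b$ with $s_0x$;
- if $s_0x=x$, pair $x$ with $s_0b$, and fix $b$.

We have $\mathrm v_{r-1}(b)=\mathrm v_{r-1}(x)$ and $\mathrm v_{r-1}(s_0b)=\mathrm v_{r-1}(s_0x)$. By Lemma A.4(c), no view changes. The new $s_0$ maps $Z_u$ injectively into $B_u$.

Construct $B'$ and $\pi'$ from $G'$ and $z'$ in the same way. Then $B$ and $B'$ have identical counts.

**Step 3: The refinement is close to $G$.** The involutions $s_0,\dots,s_3$ preserve the fibres of $\pi$. For $f$ on the fibre over $u$, let $e_j$ be its sum of squared differences over $s_j$-pairs, and let $\bar f$ be its mean on $B_u$. Then

$$\sum_{B_u}(f-\bar f)^2\le10(e_1+e_2+e_3),\qquad \sum_{Z_u}(f-\bar f)^2\le2e_0+2\sum_{B_u}(f-\bar f)^2 .$$

The first term of (2) therefore has spectral gap at least $K/30$ on each fibre. The second term has norm at most $2/\tau$.

Let $\hat G_n$ be the collapse of $B$ along $\pi$, with features $X$. By Lemma A.1, its resolvent error is at most $\delta/4$. Its feature error satisfies

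$$\|\xi-X\circ\pi\|^2\le\delta^2/32+\gamma F+o(1)\le\delta^2/16+o(1).$$

Hence $\|\Phi(B)-\Phi(\hat G_n)\circ\pi\|\le\varepsilon$ for large $n$.

The node weights of $\hat G_n$ tend to $\mu$, and its edge weights are $n_{uv}/(\tau|B|)$. It therefore converges to a graph $\hat G$ with Laplacian $\Delta_\tau/(1+\gamma)$. Here $\Delta_\tau=(I-P)/\tau$ is the Yosida approximation of $\Delta$, with eigenvalues $\lambda_\tau=\lambda/(1+\tau\lambda)$. We have

$$\frac1{1+\lambda_\tau}-\frac1{1+\lambda}=\frac{\tau\lambda\lambda_\tau}{(1+\lambda)(1+\lambda_\tau)}\in[0,\tau].$$

Dividing a Laplacian by $1+\gamma$ changes its resolvent by at most $\gamma$. Thus $\|\hat R-R\|\le\tau+\gamma<\delta$, and $\|\Phi(\hat G)-\Phi(G)\|\le\varepsilon$. By the continuity in Lemma A.2,

$$\|\Phi(B)-\Phi(G)\circ\pi\|\le2\varepsilon+o(1).$$

The same holds for $B'$ and $G'$.

**Step 4: Averaging.** Apply Lemma A.3 with any $Y$ of girth greater than $2r+1$. Every view-preserving bijection $\beta:B\to B'$ satisfies

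$$\|\Phi(G)\circ\pi-\Phi(G')\circ\pi'\circ\beta\|\le7\varepsilon+o(1).$$

Average over all such $\beta$. The second signal becomes $g_n\circ\mathrm v_r$, where $g_n(\sigma)$ is the mean of $\Phi(G')\circ\pi'$ over the points with view $\sigma$. Padding makes up a fraction at most $\gamma/\kappa+o(1)$ of these points, so $|g_n-g_{G'}|_\infty\le2\gamma/\kappa+o(1)$.

Next average over the fibres of $\pi$, which does not increase norms. The mean of $g_{G'}\circ\mathrm v_r$ on the fibre over $u$ is within $2\gamma+o(1)$ of $\sum_\sigma g_{G'}(\sigma)q_u(\sigma)$. Letting $n\to\infty$ gives the bound $7\varepsilon+2\gamma/\kappa+2\gamma\le8\varepsilon$. ∎

### B.3 Building a Type-0 Network

The vectors $q_G$ lie in $[0,1]^\Sigma$. Choose finitely many graphs $G_i$ such that every $q_G$ is within $\eta/2$ of some $q_{G_i}$. Define continuous functions

$$\varphi_i(q)=\max(\eta-|q-q_{G_i}|_\infty,0),\qquad \psi_i=\frac{\varphi_i}{\max(\sum_j\varphi_j,\ \eta/2)},\qquad h(x,q)=\sum_{i,\sigma}\psi_i(q)\,g_{G_i}(\sigma)\,x_\sigma .$$

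The numbers $\psi_i(q_G)$ sum to one and vanish unless $|q_G-q_{G_i}|_\infty<\eta$. Proposition B.1 gives

$$\|\Phi(G)-h(q_\bullet,q_G)\|\le8\varepsilon\quad\text{for every graph }G.$$

If $\Phi$ is graph-level, each $g_{G_i}$ is the constant $\Phi(G_i)$, and we take $h=\sum_i\psi_i(q)\Phi(G_i)$ instead.

Approximate $h$ uniformly on its cube by a ReLU perceptron. This perceptron is globally Lipschitz, and $q_G$ is the pooled value of $q_\bullet$. It remains to approximate $q_\bullet$ by hidden features, uniformly in $G$.

We have $q_\bullet(\sigma)=f_\emptyset$, where, from the leaves upward,

$$f_w=\nu_{\sigma(w)}(X)\prod_{s_jw\text{ a child of }w}P^{(j)}f_{s_jw},\qquad P^{(j)}=I\ \ (j\le3),\quad P^{(4)}=P_\tau .$$

This is a fixed finite sequence of operations on $[0,1]$-valued signals. Each operation applies either $P_\tau$ or a continuous pointwise function. Replace the former by polynomials in $R$ and the latter by ReLU perceptrons.

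Each replacement is Lipschitz with a graph-independent constant. Choosing the accuracies from the last operation backward makes the total error arbitrarily small on all graphs. Type-0 layers implement the replacements and carry other channels along, using $f=\mathrm{ReLU}(f)-\mathrm{ReLU}(-f)$. This proves (a)⇒(b) for Type 0.

### B.4 Building a Type-I Network

Let $\Phi$ be Type-I consistent and local. Let $G_s$ be $G$ with features $P_sX$, and couple $G$ with $G_s$ by $\omega_{uv}=\mu_u(P_s)_{uv}$. Then $J_2^*J_1=P_s$, so the Type-I feature error in Lemma A.2 vanishes. Moreover,

$$\|(J_1-J_2)f\|^2=2\langle f,(I-P_s)f\rangle\le2s\,\mathcal E(f).$$

Since $\mathcal E(Rf)\le\|f\|^2/4$, this gives $\|J_1RJ_1^*-J_2RJ_2^*\|\le\sqrt{2s}$.

Choose $s$ with $\sqrt{2s}<\delta(\varepsilon)$. Lemma A.2 gives $\|J_1\Phi(G)-J_2\Phi(G_s)\|\le\varepsilon$. By symmetry of $\omega$, the same holds with $J_1$ and $J_2$ exchanged. Adding the two and using $\|(J_1+J_2)f\|^2\ge2\|f\|^2$ yields

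$$\|\Phi(G)-\Phi(G_s)\|\le\sqrt2\,\varepsilon .$$

By Section B.3, $\Phi$ is therefore a uniform limit of maps $G\mapsto\mathcal N(G_s)$ with $\mathcal N$ of Type 0. Replace $P_s$ by a polynomial in $R$ without constant term, and absorb it into the first layer. That layer is now of Type I.

The output $f$ of a Type-I layer has energy bounded independently of $G$. Indeed, $\mathcal E(R^kg)\le\|g\|^2$ for $k\ge1$, constants have no energy, and ReLU does not increase energy. Since $\|f-P_{s'}f\|^2\le s'\mathcal E(f)$, we may insert a polynomial approximation of $P_{s'}$, without constant term, before the next layer. The output changes arbitrarily little, and that layer becomes Type I. Repeating this through all layers completes the proof of Theorem 3.1. ∎

## C Proof of Theorem 4.1

Choose $\tau>0$ so that $P=I-\tau\Delta$ is stochastic. With $n_{uv}$ as in (1), put $\bar n=\sum_un_u$. The graph with node weights $n_u/\bar n$, edge weights $n_{uv}/(\tau\bar n)$ and features $X$ tends to $G$. By Lemma A.2, we may assume that $G$ itself has this form.

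Put $\varepsilon=\|\Phi(G)-\Phi(G^\circ)\|/4$ and $\delta=\delta(\varepsilon)$. Fix an integer $M\ge4$ with $\sqrt{3F/M}<\delta/2$. Take it large enough that matchings as in (F1) exist for every even size at least $M-3$.

**The two graphs:** Let $r\ge1$, $N=Mr\bar n$ and $K=\Lambda/8$. For each $u$, take a *core* of $(M-3)rn_u$ nodes with feature $X_u$, joined by three matchings as in (F1). Attach $n_u$ paths, each with $3r$ new nodes of feature zero, to distinct core nodes. All these edges have weight $K/N$, with parallel weights added. They form $W_{\rm high}$.

Call the free ends of the paths *tips*. In $H$, join the tips by a $P$-matching. In $H'$, match the tips belonging to each $u$ among themselves. In both graphs these edges have weight $Mr/(\tau N)$ and form $W_{\rm reg}$. Collapsing each core with its paths turns $H$ into $G$ and $H'$ into $G^\circ$. The feature error is at most $\sqrt{3F/M}$.

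**They agree locally:** An $r$-ball without a tip is the same in both graphs. An $r$-ball with a tip contains no core node. In both graphs it is then a path with zero features and the same sequence of weights. Thus the identity is $r$-local.

**They are close to their collapses:** Let $h$ be a signal on one fibre. Let $\bar h$ be its mean on the core, and let $e$ be its sum of squared differences over the edges of $W_{\rm high}$. The core contributes at most $10e$ to $\sum(h-\bar h)^2$.

By Cauchy–Schwarz along the paths, the path nodes at any one distance from the core contribute at most $20e+6re\le26re$. In particular, this bounds the contribution of the tips. The whole fibre contributes at most $10e+3r\cdot26re\le88r^2e$. Each tip lies on one edge of $W_{\rm reg}$, so Lemma A.1 applies to both graphs with

$$\theta=\frac{(88+52M/\tau)\,r^2}{K}.$$

There is $c>0$, independent of $\Lambda$, such that $r=\lfloor c\sqrt\Lambda\rfloor$ gives $\theta<\min(1,\delta/2)$. Take $\Lambda$ large enough that $r\geq1$. Then $Mr/\tau\le K$, so all diagonal entries of the two Laplacians are at most $4K$. Hence $H,H'\in\mathcal H(\Lambda,N)$.

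Consistency gives $\|\Phi(H)-\Phi(H')\|\ge4\varepsilon-2\varepsilon>\varepsilon$. Therefore $\rho_\Phi(\varepsilon,\Lambda,N)\ge r+1\geq c\sqrt\Lambda$. ∎

## D Proof of Theorem 4.2

**Lemma D.1.** $G\sim G'$ if and only if all graph-level ResolvNets agree on $G$ and $G'$.

*Proof.* For a common equitable quotient $C$ we have $RJ^\uparrow=J^\uparrow R_C$. All hidden features are then lifts of those on $C$, so the outputs agree.

Conversely, regard the channels of all Type-0 networks as functions on $V\sqcup V'$. Their span contains the constants and the features, and it is closed under ReLU and $R\oplus R'$. By the lattice form of the Stone–Weierstrass theorem, it consists of all functions constant on the classes of some partition.

Pooling the indicator of a class shows that the class has the same weight in both graphs. The span is finite-dimensional and invariant under the invertible operator $R\oplus R'$, so it is invariant under $\Delta\oplus\Delta'$. The induced matrix on the classes equals $J^\downarrow\Delta J^\uparrow$ and defines a common equitable quotient. ∎

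### D.1 Logarithmic Radius Is Necessary

Put $\varepsilon=|\Psi(G)-\Psi(G')|/8$. Let $C$ be the common quotient, with node weights $\bar\mu$. Choose $\tau$ so that $P=I-\tau\Delta$ and $P'=I-\tau\Delta'$ are stochastic. Then $\bar P=I-\tau\Delta_C$ is stochastic too.

**A common base:** Apply (1) to $\bar P$. Take disjoint sets $S_c$ of sizes $n_c$, labelled by $(X_C)_c$, and let $S$ be their union. Let $s_0,s_1$ be the alternating edges of a path through each $S_c$. Let $s_2=s_3=\mathrm{id}$, and let $s_4$ be a $\bar P$-matching.

**Two covers:** We define a labelled action $B$ on $S\times[n]$, with labels inherited from $S$. For each class $c$, split $[n]$ into sets $I_u$, for $u\in c$, of sizes $n\mu_u/\bar\mu_c+O(1)$. The fibre over $u$ is $S_c\times I_u$.

Let $s_0,s_1$ act on the first coordinate. Let $s_2,s_3$ act on the second, as the alternating edges of a path through each $I_u$. These four involutions preserve and connect every fibre.

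For each $s_4$-pair $x\in S_c$, $y\in S_d$, match $\{x\}\times[n]$ with $\{y\}\times[n]$ so that

$$n\,\frac{\mu_uP_{uv}}{\bar\mu_c\bar P_{cd}}+O(1)$$

pairs join $I_u$ to $I_v$, for all $u\in c$ and $v\in d$. This is possible because equitability and reversibility give these fractions the row sums $\mu_u/\bar\mu_c$ and the column sums $\mu_v/\bar\mu_d$.

The fibre over $u$ has $n^2\mu_u+O(n)$ points. The involution $s_4$ sends $n^2\mu_uP_{uv}+O(n)$ of them to the fibre over $v$. Hence the collapse of $B$ tends to $G$. Construct $B'$ from $G'$ over the same base $S$.

Choose first $n$ and then $K$ large. Lemmas A.1 and A.2 give $|\Psi(B)-\Psi(G)|\le2\varepsilon$ and $|\Psi(B')-\Psi(G')|\le2\varepsilon$. Therefore $|\Psi(B)-\Psi(B')|\ge4\varepsilon$.

In both actions, projection onto $S$ respects the labels and all five involutions. The identity of $S\times[n]$ thus preserves views of every depth. Take $\Lambda$ from Lemma A.3. Since $4\varepsilon>3\varepsilon$, that lemma forces

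$$2\rho_\Psi(\varepsilon,\Lambda,|B||Y|)+1\ \ge\ \operatorname{girth}(Y)\ \ge\ \log_{29}|Y|$$

for every $Y$ from (F2). As $|B|$ is fixed and $2\ln29<7$, this proves (i).

### D.2 Logarithmic Radius Is Sufficient

We apply the sampling description of graph limits (Lovász, 2012) to a low-pass kernel. Let $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $\Delta$, with $\lambda_k=\infty$ if $|V|\le k$. Given $k,m\in\mathbb N$, $\ell>0$ and a bounded ReLU perceptron $\phi$, put

$$g(\lambda)=\max(\ell-\lambda,0),\qquad Q(i,j)=\frac{g(\Delta)_{ij}}{\mu_j},\qquad \chi(G)=\min\{1,\max(\lambda_k-\ell-1,0)\}.$$

With $i_1,\dots,i_m$ drawn independently from $\mu$, define

$$\Psi(G)=\chi(G)\;\mathbb E\,\phi\Big(\big(Q(i_a,i_b)\big)_{a<b},\ \big((RX)_{i_a}\big)_a\Big).$$

This requires one eigendecomposition and a sum of $N^m$ terms. The $L^2(\mu\otimes\mu)$ norm of a kernel is the Hilbert–Schmidt norm of its operator. The expectation is therefore Lipschitz in $g(\Delta)$ for the Hilbert–Schmidt norm, and Lipschitz in $RX$.

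**Separation:** Given two non-isomorphic graphs, let $k$ bound their sizes, so that $\chi=1$ on both. For large $\ell$, the off-diagonal values of $Q$ are $W_{ij}/(\mu_i\mu_j)$, and every diagonal value exceeds every off-diagonal value in either graph.

An infinite sample therefore reveals which sampled nodes coincide. Almost surely it determines $\mu$, $W$ and $RX$ up to relabelling, and hence also $X$. The two graphs thus give different laws for some finite sample size $m$, and some bounded ReLU perceptron detects the difference.

**Consistency:** Put $T=J^\uparrow\underline RJ^\downarrow$. Its eigenvalues are those of $\underline R$ together with zeros. The cutoff $\chi$ is a Lipschitz function of $1/(1+\lambda_k)$, so Weyl's inequality gives $|\chi(G)-\chi(\underline G)|\le C\|R-T\|$. This settles the case in which either cutoff vanishes.

Otherwise, $g(\Delta)$ and $J^\uparrow g(\underline\Delta)J^\downarrow$ have rank at most $k$. They equal $\hat g(R)$ and $\hat g(T)$, where $\hat g(x)=g(1/x-1)$ is continuous on $[0,1]$ with $\hat g(0)=0$. By polynomial approximation, $\|\hat g(R)-\hat g(T)\|\to0$ uniformly as $\|R-T\|\to0$. The Hilbert–Schmidt norm of the difference is at most $\sqrt{2k}$ times its operator norm. Together with (3), applied to $RX$, this proves Type-I consistency.

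**Radius:** Fix $\zeta\in(0,1)$. For $s\ge0$, consider the polynomial

$$S_s(\lambda)=\Pr\big[\mathrm{Bin}(t,\lambda/\Lambda)\le t(s+\zeta/2)/\Lambda\big].$$

It has degree at most $t$ and takes values in $[0,1]$ on $[0,\Lambda]$. By Hoeffding's inequality, some $t=O_{\zeta,\Lambda}(\ln N)$ makes it at least $1-\zeta/(2N)$ for $\lambda\le s$ and at most $\zeta/(2N)$ for $\lambda\ge s+\zeta$.

Let $H,H'\in\mathcal H(\Lambda,N)$ admit an $r$-local bijection with $r\ge t$. Then $\operatorname{tr}S_s(\Delta)=\operatorname{tr}S_s(\Delta')$ for every $s$. If $\lambda'_k>\lambda_k+\zeta$, the choice $s=\lambda_k$ makes the first trace at least $k+1-\zeta/2$ and the second at most $k+\zeta/2$. This is impossible. By symmetry, $|\chi(H)-\chi(H')|\le\zeta$. If either cutoff vanishes, the outputs differ by $O(\zeta)$.

Otherwise, each graph has at most $k$ eigenvalues in $[0,\ell+1]$. Choose a polynomial $p$, independent of $N$, with $|p-g|\le\zeta$ on $[0,\Lambda]$. Then $|pS_\ell-g|\le(1+\ell)\zeta$ on $[0,\Lambda]$, and $|pS_\ell-g|\le\zeta/N$ above $\ell+1$. Replacing $g$ by $pS_\ell$ thus costs at most $(\sqrt k(1+\ell)+1)\zeta$ in Hilbert–Schmidt norm. Also replace $R$ by a polynomial in $\Delta$, with error at most $\zeta$.

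After these replacements, the argument of $\phi$ depends only on the $t'$-neighbourhood of $(i_1,\dots,i_m)$, for some $t'=O_{\zeta,\Lambda}(\ln N)$ with $t'\ge t$. By (F3), the modified expectations agree on $H$ and $H'$ once $r\ge3^mt'$.

Hence $|\Psi(H)-\Psi(H')|\le C\zeta$, where $C$ depends only on $k,m,\ell,\phi$ and $F$. Choosing $\zeta\le\varepsilon/C$ proves (ii). ∎
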